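\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\sigmatwo}{\ensuremath{\Sigma_2^p}}
\newcommand{\deltatwo}{\ensuremath{\Delta_2^p}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\agg}{agg}

\begin{document}

\title{The Exact Complexity of Popularity in\\ Altruistic Coalition Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerkmann, Cramer, and Rothe~\cite{KCR} study six models of altruistic coalition formation games. For the two selfish-first models, they prove that verifying popularity and strict popularity is \conp-complete and that the existence of a strictly popular coalition structure is \conp-hard to decide. We determine the complexity of both verification problems and both existence problems in all six models. Popularity existence is \sigmatwo-complete, strict popularity existence is \deltatwo-complete, and both verification problems are \conp-complete. It is even \sigmatwo-hard to distinguish $n$-player games that have a popular coalition structure from games in which every coalition structure loses to another one by at least $n/36$ votes. All lower bounds follow from one simulation theorem: If the alternatives and voters of an election are given by circuits and the voters use polynomially many ranks, then a network of friends of polynomial size reproduces its majority margins up to a common factor.
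\end{abstract}

\section{Introduction}

We study majority decisions among players who divide themselves into coalitions and who care about their friends. Friendship is given by an undirected graph. Following Dimitrov \emph{et al.}~\cite{DBHS}, a player values a coalition first by how many friends and then by how few enemies it contains. In the \emph{altruistic coalition formation games} (ACFGs) of Kerkmann and Rothe~\cite{KR20} and Kerkmann, Cramer, and Rothe~\cite{KCR}, she combines her own value with the values of all her friends, wherever these friends are placed. She may put herself first, treat herself like a friend, or put her friends first, and she may aggregate values by their sum or by their minimum. This gives six models.

A coalition structure is \emph{popular} if it loses no majority vote against another coalition structure, and \emph{strictly popular} if it wins all such votes. The popularity theorem of Kerkmann \emph{et al.}~\cite{KCR} says that both properties can be verified in \conp\ in all six models and that, in the two selfish-first models, verification is \conp-complete and strict popularity existence is \conp-hard. It gives no lower bound for the other four models and none for popularity existence. We close all these gaps. Our starting point is a feature that separates ACFGs from hedonic games.

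\begin{example}\label{ex:intro}
Let there be five players with the friendships $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{3,4\}$, and $\{4,5\}$. Compare $\Gamma=\{\{1,2,3\},\{4,5\}\}$ with $\Delta=\{\{1,2,3\},\{4\},\{5\}\}$. Players $1$, $2$, and~$3$ have the same coalition in both, and $1$ and $2$ are indifferent. Player~$3$ prefers $\Gamma$ in all six models: Her friend~$4$ is better off in $\Gamma$ and is her least satisfied friend in both structures. So player~$3$ casts an additional vote for the interests of player~$4$ without sharing a coalition with her.
\end{example}

We will use many such onlookers. Some of them force the other players into a partition of maximum welfare, and the remaining ones hold an election among these partitions.

\subsection{Related Work}

ACFGs grew out of the altruistic hedonic games of Nguyen \emph{et al.}~\cite{NRRRS} (see also~\cite{KNRRRSW}), in which only the friends in a player's own coalition count. For these hedonic games, Kerkmann and Rothe~\cite{KR24} determined the complexity of verifying popularity and strict popularity. Core stability verification under equal and altruistic treatment was proved \conp-complete by Hoffjan \emph{et al.}~\cite{HKR} for ACFGs and by Rothe and Schlotter~\cite{RS} for altruistic hedonic games.

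Popularity goes back to G\"ardenfors~\cite{Gar}. For additively separable and fractional hedonic games, Bullinger and Gilboa~\cite{BG} proved popularity existence \sigmatwo-complete, improving on Brandt and Bullinger~\cite{BB}. They list ACFGs among the models for which this problem is unresolved. Gilboa \emph{et al.}~\cite{GGKN} introduced the class $\mathrm{PCW}$ of problems that reduce to the existence of a Condorcet winner for voters given by circuits, and showed $\deltatwo\subseteq\mathrm{PCW}\subseteq\mathrm{S}_2^p$. Their framework places strict popularity existence for ACFGs in $\mathrm{PCW}$. Gilboa~\cite{Gil} proved the corresponding problem $\mathrm{PCW}$-complete for additively separable and fractional hedonic games.

Gilboa's reductions are the closest precedent for our simulation, and we share their overall plan: Intended partitions encode the alternatives of a circuit election, a majority of the players holds one large coalition together, and every unintended partition is outvoted. His gadgets use asymmetric numerical valuations, which in the additively separable case are exponentially large. An ACFG offers only an unweighted undirected graph and polynomially many utility levels, so it requires different gadgets. We also use several classical ideas: pairs of voters that cancel each other (McGarvey~\cite{McG}), polynomial fingerprints for testing equality (see~\cite{KN}), and linear programming over popular lotteries (Kavitha \emph{et al.}~\cite{KMN}), which Brandt and Bullinger~\cite{BB} applied to strictly popular matchings.

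\subsection{Our Contribution}

Our main result is the following.

\begin{theorem}\label{thm:main}
In each of the six models of ACFGs (sum-based or min-based, with selfish-first, equal-treatment, or altruistic-treatment preferences),
\begin{enumerate}
\item popularity verification and strict popularity verification are \conp-complete,
\item popularity existence is \sigmatwo-complete, and
\item strict popularity existence is \deltatwo-complete.
\end{enumerate}
\end{theorem}

The first statement is due to Kerkmann \emph{et al.}~\cite{KCR} in the two selfish-first models. To our knowledge, the other cases are new. The lower bounds in the first two statements hold with a gap in the majority margin that is linear in the number of players, which is optimal up to the constant factor.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:sim} shows that ACFGs can simulate succinctly described elections with polynomially many ranks. Section~\ref{sec:pop} derives the lower bounds from this and proves the matching upper bounds.

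\section{The Model}\label{sec:model}

We use the definitions of Kerkmann \emph{et al.}~\cite{KCR} and write $[q]=\{1,\dots,q\}$.

\subsection{Coalition Formation Games}

A \emph{coalition structure} for a set $N$ of $n$ players is a partition $\Gamma$ of $N$ into \emph{coalitions}, and $\Gamma(i)$ is the coalition of player~$i$. Each player $i$ has a weak order $\succeq_i$ on the coalition structures, with strict part~$\succ_i$. The \emph{margin} of $\Gamma$ over $\Delta$ is
\[
\mu(\Gamma,\Delta)=|\{i\in N\mid\Gamma\succ_i\Delta\}|-|\{i\in N\mid\Delta\succ_i\Gamma\}|.
\]
We call $\Gamma$ \emph{popular} if $\mu(\Gamma,\Delta)\ge0$ for all $\Delta$, and \emph{strictly popular} if $\mu(\Gamma,\Delta)>0$ for all $\Delta\ne\Gamma$.

\subsection{The ``Friends and Enemies'' Encoding}

A \emph{network of friends} is a simple undirected graph on~$N$. The neighbors of $i$ form her set $F_i$ of friends, and all other players except $i$ are her enemies. Each friend in her coalition is worth $n$ to her and each enemy is worth~$-1$. Her \emph{value} is therefore
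\begin{equation}\label{eq:value}
v_i(\Gamma)=(n+1)\,|\Gamma(i)\cap F_i|-(|\Gamma(i)|-1).
\end{equation}

\subsection{Three Degrees of Altruism}

Let $\agg$ stand for the sum in the \emph{sum-based} models and for the minimum in the \emph{min-based} models, with an empty aggregate equal to zero. For a number $M\ge n^3$, the utility $u_i(\Gamma)$ of player $i$ is
\begin{itemize}
\item $M\cdot v_i(\Gamma)+\agg_{f\in F_i}v_f(\Gamma)$ under \textbf{selfish-first (SF)} preferences,
\item $\agg_{f\in F_i\cup\{i\}}v_f(\Gamma)$ under \textbf{equal-treatment (EQ)} preferences, and
\item $v_i(\Gamma)+M\cdot\agg_{f\in F_i}v_f(\Gamma)$ under \textbf{altruistic-treatment (AL)} preferences.
\end{itemize}
In an ACFG, all players follow the same one of these six models, and $\Gamma\succeq_i\Delta$ means $u_i(\Gamma)\ge u_i(\Delta)$. Two values differ by less than $n^2$, so two aggregates of the same player differ by less than~$n^3$. Hence SF and AL preferences are lexicographic and do not depend on~$M$. We fix $M=n^3$.

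\section{Simulating Elections in ACFGs}\label{sec:sim}

The following elections are a variant of the circuit elections of Gilboa \emph{et al.}~\cite{GGKN}. The main difference is that our voters have only polynomially many ranks.

\begin{definition}
A \emph{succinct election} $\calE$ consists of a nonempty set $X$ of \emph{alternatives}, which are bit strings of a common length, and of $m\ge1$ \emph{voters} $r_1,\dots,r_m\colon X\to[q]$. The set $X$ and the voters are given by Boolean circuits, and $q$ is given in unary. The margin of $x$ over $y$ is
\[
\mu_\calE(x,y)=\sum_{j=1}^m\sgn\bigl(r_j(x)-r_j(y)\bigr).
\]
An alternative $x$ is a \emph{weak Condorcet winner} if $\mu_\calE(x,y)\ge0$ for all $y\in X$, and a \emph{Condorcet winner} if $\mu_\calE(x,y)>0$ for all $y\in X\setminus\{x\}$.
\end{definition}

\begin{theorem}\label{thm:sim}
Fix one of the six models. From a succinct election $\calE$, one can construct in polynomial time an ACFG, with $n$ players say, and a polynomial-time computable injection $x\mapsto\Gamma_x$ from $X$ to its coalition structures such that
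\begin{enumerate}
\item $\mu(\Gamma_x,\Gamma_y)=\frac{n}{12m}\,\mu_\calE(x,y)$ for all $x,y\in X$, and
\item $\mu(\Gamma_x,\Delta)\ge\frac{n}{12}$ for all $x\in X$ and all $\Delta\notin\{\Gamma_y\mid y\in X\}$.
\end{enumerate}
In particular, the popular coalition structures are exactly the $\Gamma_x$ for which $x$ is a weak Condorcet winner, and the strictly popular ones are exactly the $\Gamma_x$ for which $x$ is a Condorcet winner.
\end{theorem}

The proof occupies the rest of this section.

\subsection{From Alternatives to Exact Covers}

An \emph{exact cover} of a set $B$ in a family $\calS$ of subsets of $B$ is a subfamily that covers each element exactly once. Our families are indexed, so two distinct members may have the same elements. The next lemma is a version of the usual translation of circuits into exact cover problems.

\begin{lemma}\label{lem:cover}
From $\calE$, one can construct in polynomial time an integer $k>q$, a set $B$, a family $\calS$ of $k$-element subsets of $B$, and pairwise distinct members $T_{j,a}\in\calS$ for $j\in[m]$ and $a\in[q]$ with the following property. There is a polynomial-time computable bijection $x\mapsto\calS_x$ from $X$ to the exact covers of $B$ in $\calS$ such that
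\[
T_{j,a}\notin\calS_x\iff r_j(x)=a.
\]
\end{lemma}

\begin{proof}
Combine the given circuits into one circuit of fan-in at most two. It has an accepting gate that tests $x\in X$ and pairwise distinct gates $g_{j,a}$ that test $r_j(x)=a$. Regard each gate, including each input, as a Boolean variable. For each noninput gate, introduce a constraint saying that it is evaluated correctly, and add a constraint saying that the accepting gate has value~$1$. Each constraint involves at most three variables. The assignments that satisfy all constraints correspond bijectively to the elements of~$X$.

For each constraint $c$ and each variable $g$ in $c$, create two elements $(g,c,0)$ and $(g,c,1)$. The \emph{group} of a variable $g$ consists of the two sets
\[
S_{g,\tau}=\{(g,c,\tau)\mid c\text{ involves }g\},\qquad\tau\in\{0,1\}.
\]
The group of a constraint $c$ has one set
\[
S_{c,\sigma}=\{(g,c,1-\sigma(g))\mid c\text{ involves }g\}
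\]
for each assignment $\sigma$ to the variables of $c$ that satisfies~$c$. All sets in a group have the same size. Let $k$ be the least integer that exceeds $q$ and all these sizes. For each group, create new elements and add them to all of its sets, so that these sets have size~$k$. This defines $B$ and~$\calS$.

The new elements are covered exactly once if and only if exactly one set is chosen from each group. If $S_{g,\tau}$ and $S_{c,\sigma}$ are chosen and $c$ involves $g$, then $(g,c,0)$ and $(g,c,1)$ are both covered exactly once if and only if $\sigma(g)=\tau$. So exact covers correspond bijectively to satisfying assignments, and $T_{j,a}=S_{g_{j,a},0}$ has the required property.
\end{proof}

\subsection{The Network of Friends}

Take $k$, $B$, and $\calS$ from Lemma~\ref{lem:cover} and put
\[
b=|B|,\qquad t=|\calS|,\qquad d=2b,\qquad s=50tkd.
\]
Note that $1\le q<k\le b$ and $m\le t$. The player set will be a disjoint union $N=L\cup K$. The set $L$ consists of a player $\beta_e$ for each $e\in B$ and a \emph{gadget}
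\[
Q_S=\{\zeta_{S,1},\dots,\zeta_{S,d}\}\cup\{\eta_{S,1},\dots,\eta_{S,s}\}
\]
for each $S\in\calS$. Let
\[
\ell=|L|=b+t(d+s),\qquad R=\lceil\ell/m\rceil,\qquad w=Rm,\qquad n=12w.
\]
Since $m\le\ell$, we have $\ell\le w\le2\ell-1$. Since also $\ell\le2ts$, we get $n+1\le48ts$. Therefore,
\begin{equation}\label{eq:sizes}
n\ge12\ell\ge12(d+s+k)\qquad\text{and}\qquad(n+1)kd<s^2.
\end{equation}

The set $K$ consists of $R$ \emph{delegates} of each voter $j\in[m]$ (so there are $w$ delegates), $3w$ \emph{observers}, one \emph{hub}~$o$, and $8w-\ell-1\ge7w-1$ \emph{guards}. Thus $|N|=n$. The friendships are exactly the following.
\begin{itemize}
\item The $\beta$-players form a clique.
\item In each gadget, every $\zeta$-player is a friend of every $\eta$-player.
\item For $S\in\calS$ and $e\in S$, player $\beta_e$ is a friend of $\zeta_{S,1},\dots,\zeta_{S,d-k+1}$.
\item For $S\in\calS$ and $a\in[q]$, player $\zeta_{S,a}$ is a friend of $\zeta_{S,q+1},\dots,\zeta_{S,q+a}$.
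\item Every observer is a friend of all players in~$L$.
\item Every delegate of voter $j$ is a friend of $\zeta_{T_{j,a},a'}$ for all $1\le a\le a'\le q$.
\item In the sum-based EQ and AL models, $K$ induces a star with center~$o$. In the other four models, $K$ induces a clique.
\end{itemize}
For $x\in X$, define a partition $\Pi_x$ of $L$ and a coalition structure $\Gamma_x$ by
\[
\Pi_x=\bigl\{Q_S\cup\{\beta_e\mid e\in S\}\bigm|S\in\calS_x\bigr\}\cup\{Q_S\mid S\in\calS\setminus\calS_x\},
\qquad\Gamma_x=\{K\}\cup\Pi_x.
\]
The construction takes polynomial time, and $x\mapsto\Gamma_x$ is injective. For any partition $\Pi$ of $L$, we abbreviate $v_i(\{K\}\cup\Pi)$ to $v_i(\Pi)$.

The guards form a majority, and their task is to keep $K$ together and apart from~$L$.

\begin{lemma}\label{lem:guards}
If $K\in\Gamma$ and $K\notin\Delta$, then every guard prefers $\Gamma$ to~$\Delta$.
\end{lemma}

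\begin{proof}
If $i\in K$ has $F_i=K\setminus\{i\}$, then $K$ is her unique coalition of maximum value, so $v_i(\Delta)<v_i(\Gamma)$. Let $g$ be a guard.

\smallskip\textbf{Case 1:} \emph{$K$ is a clique.} Then every guard has a smaller value in $\Delta$ than in~$\Gamma$, which settles both SF models. In $\Gamma$, all players in $K$ have the value $n(|K|-1)$. In $\Delta$, the other guards, who are friends of $g$, have smaller values. This settles the min-based EQ and AL models.

\smallskip\textbf{Case 2:} \emph{$K$ is a star.} Then $F_g=\{o\}$ and $v_o(\Delta)<v_o(\Gamma)$, which settles the sum-based AL model. In the sum-based EQ model, $u_g=v_g+v_o$. If $g\notin\Delta(o)$, then $v_g(\Delta)\le0<v_g(\Gamma)$, so both terms decrease. Otherwise, let $r=|K\setminus\Delta(o)|$ and $r'=|\Delta(o)\setminus K|$, which are not both zero. From $\Gamma$ to $\Delta$, the value of $o$ changes by $-nr-r'$ and that of $g$ by $r-r'$. The total change is $-(n-1)r-2r'<0$.
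\end{proof}

Once $K$ is a coalition, observers and delegates behave like player~$3$ in Example~\ref{ex:intro}.

\begin{lemma}\label{lem:reduced}
Among the coalition structures of the form $\{K\}\cup\Pi$,
\begin{enumerate}
\item the guards and the hub are indifferent,
\item each observer or delegate $i$ ranks the structures by $\agg_{f\in F_i\cap L}v_f(\Pi)$, and
\item the preferences of a player in $L$ do not change if her friends in $K$ are omitted from the aggregate in her utility.
\end{enumerate}
\end{lemma}

\begin{proof}
The values of the players in $K$ do not depend on~$\Pi$. This proves the first statement, since the guards and the hub have no friends in~$L$. It also proves the other two statements in the sum-based models. In the min-based models, $K$ is a clique with at least $11\ell$ players, so every player in $K$ has a greater value than every player in~$L$. Each observer, each delegate, and each player in $L$ has a friend in $L$, so her minimum is never attained in~$K$.
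\end{proof}

\subsection{Partitions of Maximum Welfare}

By Lemma~\ref{lem:reduced}, the observers want to maximize the total value or the minimum value in~$L$. We show that both objectives have the same maximizers.

\begin{lemma}\label{lem:sum}
The partitions $\Pi$ of $L$ that maximize $\sum_{i\in L}v_i(\Pi)$ are exactly the $\Pi_x$ with $x\in X$.
\end{lemma}

\begin{proof}
Let $\mathrm{pr}(\Pi)$ be the number of unordered pairs of players that share a coalition of~$\Pi$, and let $\mathrm{fr}(\Pi)$ be the number of these pairs that are friendships. By~\eqref{eq:value}, the objective equals $2\Phi(\Pi)$, where
\[
\Phi(\Pi)=(n+1)\,\mathrm{fr}(\Pi)-\mathrm{pr}(\Pi).
\]
Let $\Pi$ be a maximizer. Moving a single player increases $\mathrm{pr}$ by less than $\ell<n+1$. Hence:
\begin{quote}
$(*)$\quad No player in $L$ has more friends in another coalition of $\Pi$ than in her own.
\end{quote}
Note also that at most $kd$ friendships connect a gadget to the rest of~$L$.

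\smallskip\textbf{Step 1:} \emph{Each gadget is contained in one coalition.} Suppose that the $\zeta$-players of $Q_S$ are not all together. Then each of its $s$ $\eta$-players is separated from a friend in~$Q_S$. Let the players of $Q_S$ leave their coalitions and form a new one. This increases $\mathrm{fr}$ by at least $s-kd\ge(d+s)/4$ and increases $\mathrm{pr}$ by less than $(d+s)^2$. By~\eqref{eq:sizes}, $\Phi$ increases, which is impossible. So the $\zeta$-players of $Q_S$ are together, and by $(*)$ its $\eta$-players are with them.

\smallskip\textbf{Step 2:} \emph{No coalition contains two gadgets.} Otherwise, let one of them form a coalition of its own. This decreases $\mathrm{fr}$ by at most $kd$ and decreases $\mathrm{pr}$ by at least~$s^2$. By~\eqref{eq:sizes}, $\Phi$ again increases.

\smallskip\textbf{Step 3:} \emph{Each $\beta_e$ is together with a gadget $Q_S$ such that $e\in S$.} Such a gadget exists because $B$ has an exact cover, and it contains $d-k+1>b$ friends of~$\beta_e$. A coalition that contains no such gadget has at most $b-1$ of her friends. So the claim follows from~$(*)$.

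\smallskip
Thus $\Pi=\{Q_S\cup B_S\mid S\in\calS\}$ for disjoint sets $B_S\subseteq\{\beta_e\mid e\in S\}$ with $\sum_S|B_S|=b$. Every partition of this form satisfies
\[
\Phi(\Pi)=\Phi_0+b\bigl((n+1)(d-k+1)-(d+s)\bigr)+n\sum_{S\in\calS}\binom{|B_S|}{2},
\]
where the constant $\Phi_0$ accounts for the pairs inside the gadgets. The last sum is at most $b(k-1)/2$, with equality if and only if $|B_S|\in\{0,k\}$ for all~$S$. This condition says that the members $S$ with $B_S\ne\emptyset$ form an exact cover, that is, $\Pi=\Pi_x$ for some $x\in X$. Since $X\neq\emptyset$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:min}
The partitions $\Pi$ of $L$ that maximize $\min_{i\in L}v_i(\Pi)$ are exactly the $\Pi_x$ with $x\in X$. In each $\Pi_x$, every $\beta$-player has the value $\theta=(n+1)d-(d+s+k-1)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:value} and~\eqref{eq:sizes}, a player in $L$ has a value of at least $\theta$ if and only if her coalition contains more than $d$ of her friends, or it contains exactly $d$ of her friends and has at most $d+s+k$ members.

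In $\Pi_x$, each $\beta$-player has $(d-k+1)+(k-1)=d$ friends in a coalition of size $d+s+k$, so her value is~$\theta$. Each $\eta$-player has $d$ friends in a coalition of at most this size, and each $\zeta$-player has at least $s>d$ friends in her coalition. So the minimum value is~$\theta$.

Conversely, suppose that all players in $L$ have a value of at least $\theta$ in~$\Pi$. An $\eta$-player has only $d$ friends in $L$, namely the $\zeta$-players of her gadget. Hence each gadget lies in one coalition, which has at most $k$ further members and thus contains no second gadget. Now consider $\beta_e$. She has only $b-1<d$ friends among the $\beta$-players, so she is together with a gadget $Q_S$ such that $e\in S$. This gadget contains only $d-k+1$ of her friends, so her coalition contains at least $k-1$ other $\beta$-players. By the same argument, all of them belong to elements of~$S$. Her coalition is therefore $Q_S\cup\{\beta_{e'}\mid e'\in S\}$. As this holds for all $e\in B$, we have $\Pi=\Pi_x$ for some $x\in X$.
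\end{proof}

\subsection{Counting the Votes}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We begin with the second statement. Let $x\in X$ and $\Delta\notin\{\Gamma_y\mid y\in X\}$. If $K\notin\Delta$, Lemma~\ref{lem:guards} gives
\[
\mu(\Gamma_x,\Delta)\ge(7w-1)-(5w+1)\ge w.
\]
If $K\in\Delta$, then by Lemmas~\ref{lem:reduced}, \ref{lem:sum}, and~\ref{lem:min}, all observers prefer $\Gamma_x$, while the guards and the hub are indifferent. Hence $\mu(\Gamma_x,\Delta)\ge3w-w-\ell\ge w$. In both cases, the margin is at least $w=n/12$.

For the first statement, we compare $\Gamma_x$ with~$\Gamma_y$. By the same three lemmas, the guards, the hub, and the observers are indifferent. When we consider a player in $L$, Lemma~\ref{lem:reduced} lets us disregard her friends in~$K$. We will use repeatedly that all gadgets are built alike: The value of $\zeta_{S,a}$ or $\eta_{S,a}$ in $\Gamma_x$ depends only on $a$ and on whether $S\in\calS_x$.

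\smallskip\textbf{(1) The $\beta$-players.} Player $\beta_e$ and her $\beta$-friends always have the value~$\theta$. Her other friends in $L$ are $\zeta_{S,1},\dots,\zeta_{S,d-k+1}$ for the members $S$ that contain~$e$, and exactly one of these members belongs to~$\calS_x$. So the multiset of her friends' values does not depend on $x$, and she is indifferent.

\smallskip\textbf{(2) The gadgets.} The friends in $L$ of a player in $Q_S$ either belong to $Q_S$ or have the value~$\theta$. Hence all players in $Q_S$ are indifferent if $S$ belongs to both or to neither of $\calS_x$ and~$\calS_y$. Moreover, there is an integer $\gamma$, independent of $S$, such that $Q_S$ contributes $\gamma$ to $\mu(\Gamma_x,\Gamma_y)$ if $S\in\calS_x\setminus\calS_y$ and contributes $-\gamma$ if $S\in\calS_y\setminus\calS_x$. Since $|\calS_x|=|\calS_y|=b/k$, these contributions cancel.

\smallskip\textbf{(3) The delegates.} Let $\lambda=(n+1)s-(d+s-1)$. For $a\in[q]$, player $\zeta_{S,a}$ has $s+a$ friends in~$Q_S$. As $a\le d-k+1$, she is also a friend of all $\beta_e$ with $e\in S$. Therefore,
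\[
v_{\zeta_{S,a}}(\Gamma_x)=
\begin{cases}
\lambda+(n+1)a&\text{if }S\notin\calS_x,\\
\lambda+(n+1)a+nk&\text{if }S\in\calS_x.
\end{cases}
\]
Consider a delegate of voter $j$, and let $\rho=r_j(x)$. Among $T_{j,1},\dots,T_{j,q}$, only $T_{j,\rho}$ is missing from~$\calS_x$. In its gadget, the delegate's friends are the $q-\rho+1$ $\zeta$-players with indices $\rho,\dots,q$. So the sum of the values of her friends in $L$ is a constant minus $nk(q-\rho+1)$. Their minimum is $\lambda+(n+1)\rho$, because $nk\ge nq+n>(n+1)q$. Both quantities are strictly increasing in~$\rho$. By Lemma~\ref{lem:reduced}, the delegate thus contributes $\sgn(r_j(x)-r_j(y))$ to the margin.

\smallskip
Altogether, $\mu(\Gamma_x,\Gamma_y)=R\cdot\mu_\calE(x,y)$, and $R=n/(12m)$.
\end{proof}

\section{Popularity in ACFGs}\label{sec:pop}

Fix one of the six models, and let $\alpha$ be popularity or strict popularity. An ACFG is given by its network of friends.
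\begin{itemize}
\item \textsc{$\alpha$-Verification} asks whether a given coalition structure of a given ACFG has property~$\alpha$.
\item \textsc{$\alpha$-Existence} asks whether some coalition structure of a given ACFG has property~$\alpha$.
\end{itemize}
As usual, $\deltatwo=\mathrm{P}^{\np}$ and $\sigmatwo=\np^{\np}$, and hardness refers to polynomial-time many-one reductions. Distinguishing two kinds of instances is hard for a class if every problem in the class has a reduction that maps its yes-instances to the first kind and its no-instances to the second. Table~\ref{tab:results} compares our results with the earlier ones. Theorems~\ref{thm:ver}, \ref{thm:pop}, and~\ref{thm:strict} together prove Theorem~\ref{thm:main}.

\begin{table}[ht]
\caption{Popularity in sum-based and min-based ACFGs}\label{tab:results}
\centering
\begin{tabular}{llll}
\toprule
&\multicolumn{2}{c}{Kerkmann \emph{et al.}~\cite{KCR}}&This paper\\
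\cmidrule(lr){2-3}
Problem&SF&EQ and AL&SF, EQ, and AL\\
\midrule
Popularity verification&\conp-complete&in \conp&\conp-complete\\
Strict popularity verification&\conp-complete&in \conp&\conp-complete\\
\midrule
Popularity existence&not trivial&not trivial&\sigmatwo-complete\\
Strict popularity existence&\conp-hard&not trivial&\deltatwo-complete\\
\bottomrule
\end{tabular}
\end{table}

In the elections below, the alternatives have unique encodings as bit strings of a common length, and membership and ranks are computable in polynomial time. The required circuits can therefore be constructed in polynomial time.

\subsection{Verification}

\begin{theorem}\label{thm:ver}
In each of the six models, popularity verification and strict popularity verification are \conp-complete. It is even \conp-hard to distinguish the case that a given coalition structure beats every other one by a margin of at least $n/12$ from the case that it loses to some coalition structure by a margin of at least $n/12$.
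\end{theorem}

\begin{proof}
As noted in~\cite{KCR}, both problems are in \conp\ because margins can be computed in polynomial time. For hardness, let $\varphi$ be a Boolean formula. The alternatives are the satisfying assignments of $\varphi$ and one further alternative~$\bot$. A single voter gives rank~$1$ to $\bot$ and rank~$2$ to all other alternatives. Apply Theorem~\ref{thm:sim}. If $\varphi$ is unsatisfiable, then $\mu(\Gamma_\bot,\Delta)\ge n/12$ for all $\Delta\ne\Gamma_\bot$. If $x$ satisfies $\varphi$, then $\mu(\Gamma_x,\Gamma_\bot)=n/12$.
\end{proof}

\subsection{Popularity Existence}

For the existence problems, our voters must compare long bit strings although they have few ranks. Two standard tools make this possible. The first is a form of McGarvey's cancellation~\cite{McG}.

\begin{observation}\label{obs:pair}
For a \emph{key} $\kappa\colon X\to\{0,\dots,P\}$ and a \emph{bit} $c\colon X\to\{0,1\}$, consider the two voters $2\kappa+c+1$ and $2(P-\kappa)+c+1$, whose ranks lie in $[2P+2]$. Together they contribute $2(c(x)-c(y))$ to $\mu_\calE(x,y)$ if $\kappa(x)=\kappa(y)$, and they contribute $0$ otherwise.
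\end{observation}

Indeed, both voters follow the bit if the keys agree, and they have opposite strict preferences otherwise. We call them a \emph{keyed pair}.

The second tool is fingerprinting. Given $p\ge1$, let $P$ be a prime with $2p^2<P\le4p^2$. It exists by Bertrand's postulate and can be found in time polynomial in~$p$. For $\xi\in\{0,\dots,P-1\}$ and a bit string $u$ of length at most $p$, let
\[
h_\xi(u)=\Bigl(\sum_{i=1}^{|u|}u_i\,\xi^i\Bigr)\bmod P.
\]
A nonzero polynomial of degree at most $p$ over a field has at most $p$ roots, which gives the following.

\begin{observation}\label{obs:hash}
If $u\ne u'$ have the same length, which is at most $p$, then $h_\xi(u)=h_\xi(u')$ for at most $p$ values of~$\xi$.
\end{observation}

\begin{theorem}\label{thm:pop}
In each of the six models, popularity existence is \sigmatwo-complete. It is even \sigmatwo-hard to distinguish ACFGs that have a popular coalition structure from ACFGs in which every coalition structure loses to another one by a margin of at least $n/36$.
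\end{theorem}

\begin{proof}
Membership in \sigmatwo\ is immediate from the definition of popularity. For hardness, we use the \sigmatwo-complete problem~\cite{Sto} of deciding, for a Boolean formula $\varphi$, whether
\begin{equation}\label{eq:qbf}
(\exists u\in\{0,1\}^p)(\forall z\in\{0,1\}^p)\,[\varphi(u,z)=1].
\end{equation}
The alternatives are a \emph{claim} $C_u$ for each $u\in\{0,1\}^p$, a \emph{refutation} $D_{u,z}$ for each pair with $\varphi(u,z)=0$, and one further alternative~$\bot$. There are $m=3P$ voters.
\begin{itemize}
\item $P$ voters give rank~$3$ to all claims, rank~$2$ to $\bot$, and rank~$1$ to all refutations.
\item For each $\xi\in\{0,\dots,P-1\}$, there is a keyed pair. The key of $C_u$ and of $D_{u,z}$ is $h_\xi(u)$, and the key of $\bot$ is~$P$. The bit is $1$ exactly for the refutations.
\end{itemize}
All claims have the same bit, and $\bot$ shares its key with no other alternative. By Observation~\ref{obs:pair},
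\[
\mu_\calE(C_u,C_{u'})=0,\qquad\mu_\calE(C_u,\bot)=P,\qquad\mu_\calE(\bot,D_{u,z})=P,
\]
and
\[
\mu_\calE(C_u,D_{u',z})=P-2\,|\{\xi\mid h_\xi(u)=h_\xi(u')\}|.
\]
The last margin is $-P$ if $u=u'$. If $u\ne u'$, it is at least $P-2p>0$ by Observation~\ref{obs:hash}. Now apply Theorem~\ref{thm:sim}.

If \eqref{eq:qbf} holds with witness $u$, then there is no refutation of the form $D_{u,z}$. So $C_u$ is a weak Condorcet winner, and $\Gamma_{C_u}$ is popular.

If \eqref{eq:qbf} fails, then each claim $C_u$ loses to some $D_{u,z}$, each refutation loses to $\bot$, and $\bot$ loses to each claim, always by the margin $P=m/3$. Hence every $\Gamma_x$ loses to some $\Gamma_y$ by the margin $n/36$. All other coalition structures lose to $\Gamma_\bot$ by at least $n/12$.
\end{proof}

\subsection{Strict Popularity Existence}

For the upper bound, we use the equivalence of optimization and separation due to Gr\"otschel, Lov\'asz, and Schrijver~\cite[Theorem~6.4.9]{GLS}. Let $\calZ\subseteq\mathbb{R}^I$ be a polytope that can be described by rational inequalities, each of encoding length at most a given number~$\nu$. Each of the following tasks can be solved with an oracle for the other one, in time polynomial in $|I|$, $\nu$, and the length of its input.
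\begin{itemize}
\item \emph{Optimization:} Given a rational vector $c$, find a point $z\in\calZ$ that maximizes $c^{\top}z$, or report that $\calZ$ is empty.
\item \emph{Separation:} Given a rational point $z$, confirm that $z\in\calZ$, or find a hyperplane that separates $z$ from~$\calZ$.
\end{itemize}
If all vertices of $\calZ$ lie in $\{0,1\}^I$, then $\nu$ can be chosen polynomial in $|I|$~\cite[Lemma~6.2.4]{GLS}.

\begin{theorem}\label{thm:strict}
In each of the six models, strict popularity existence is \deltatwo-complete. If a strictly popular coalition structure exists, it can be found in polynomial time with an \np\ oracle.
\end{theorem}

\begin{proof}
\textbf{Hardness.} Krentel~\cite{Kre} showed that the following problem is \deltatwo-complete: Given a Boolean formula $\varphi(u_1,\dots,u_p)$, does it have a lexicographically greatest satisfying assignment with $u_p=1$? Let $U$ consist of $0^p$ and the satisfying assignments of $\varphi$, and let $u^*$ be the lexicographically greatest element of~$U$. The answer is yes if and only if $u^*_p=1$.

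We use the alternatives
\[
X=\{(u,0)\mid u\in U\}\cup\{(u,1)\mid u\in U,\ u_p=0\}.
\]
For each $i\in[p]$ and each $\xi\in\{0,\dots,P-1\}$, there is a keyed pair that assigns the key $h_\xi(u_1\cdots u_{i-1})$ and the bit $u_i$ to the alternative $(u,\tau)$.

Two alternatives with the same first component tie. Now compare $(u,\tau)$ with $(u',\tau')$, where $u$ is lexicographically greater than $u'$, and let $i_0$ be the first position in which $u$ and $u'$ differ. The pairs with $i<i_0$ contribute nothing, as the bits agree. The pairs with $i=i_0$ contribute $2P$ in total, as all their keys agree. For each $i>i_0$, the two prefixes of length $i-1$ differ, so by Observation~\ref{obs:hash} the pairs for this $i$ contribute at least $-2p$ in total. Hence
\[
\mu_\calE\bigl((u,\tau),(u',\tau')\bigr)\ge2P-2p^2>0.
\]
If $u^*_p=1$, then $(u^*,0)$ is therefore a Condorcet winner. If $u^*_p=0$, then $(u^*,0)$ and $(u^*,1)$ tie and beat all other alternatives, so there is no Condorcet winner. Theorem~\ref{thm:sim} completes the reduction.

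\medskip\textbf{Membership.} Consider any ACFG with $n$ players. All utilities are integers of absolute value at most $2n^6$. Let $I=N\times\{-2n^6,\dots,2n^6\}$. Encode a coalition structure $\Gamma$ by the vector $\chi(\Gamma)\in\{0,1\}^I$ whose entry $(i,a)$ is $1$ if and only if $u_i(\Gamma)=a$. Let $A$ be the $I\times I$ matrix whose entry in row $(i,a)$ and column $(i',a')$ is $\sgn(a-a')$ if $i=i'$ and is $0$ otherwise. Then
\[
\mu(\Gamma,\Delta)=\chi(\Gamma)^{\top}A\,\chi(\Delta).
\]
Let $\calZ$ be the convex hull of all vectors $\chi(\Gamma)$, and let
\[
\calZ^*=\{z\in\calZ\mid z^{\top}A\,\chi(\Delta)\ge0\text{ for all coalition structures }\Delta\}.
\]
The vertices of $\calZ$ lie in $\{0,1\}^I$, and the entries of each $A\,\chi(\Delta)$ lie in $\{-1,0,1\}$. So both polytopes can be described by inequalities of polynomial encoding length.

Given a rational vector $c$, we can find a structure $\Gamma$ that maximizes $c^{\top}\chi(\Gamma)$ in polynomial time with an \np\ oracle: Clear the denominators, find the optimal value by binary search, and find $\Gamma$ by prefix search. This solves optimization, and hence separation, for~$\calZ$.

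To separate a point $z$ from $\calZ^*$, we first try to separate it from~$\calZ$. If $z\in\calZ$, we use the procedure just described to find a structure $\Delta$ that minimizes $z^{\top}A\,\chi(\Delta)$. If the minimum is negative, then $\Delta$ yields a violated inequality. Otherwise, $z\in\calZ^*$. Consequently, we can also solve optimization for $\calZ^*$ in polynomial time with an \np\ oracle.

Our algorithm computes a point $z\in\calZ^*$, uses the oracle to find a structure $\Gamma$ with $\chi(\Gamma)=z$, and uses one more query to test whether $\Gamma$ is strictly popular. It accepts and outputs $\Gamma$ if all three steps succeed, and it rejects otherwise.

Clearly, the algorithm accepts only yes-instances. Conversely, let $\Gamma^*$ be strictly popular. Then $\chi(\Gamma^*)\in\calZ^*$, so the first step finds a point~$z$. Write it as a convex combination $z=\sum_\Gamma\lambda_\Gamma\,\chi(\Gamma)$. We have
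\[
0\le z^{\top}A\,\chi(\Gamma^*)=\sum_\Gamma\lambda_\Gamma\,\mu(\Gamma,\Gamma^*),
\]
and $\mu(\Gamma,\Gamma^*)<0$ for all $\Gamma\ne\Gamma^*$. Thus $\lambda_{\Gamma^*}=1$ and $z=\chi(\Gamma^*)$. The second step therefore finds a structure $\Gamma$ with $\chi(\Gamma)=\chi(\Gamma^*)$. This structure ties with $\Gamma^*$, so it equals $\Gamma^*$, and the algorithm accepts.
\end{proof}

\section{Conclusions and Open Problems}

We have given matching upper and lower bounds for the verification and existence of popular and strictly popular coalition structures in all six models of ACFGs. The complexity depends neither on the degree of altruism nor on the aggregation. The reason is that, in every model, players outside a coalition vote on what happens inside it, and this suffices to simulate any succinct election with polynomially many ranks.

For the same reason, our lower bounds do not carry over to altruistic \emph{hedonic} games, where observers and delegates would ignore their friends in~$L$. The upper bound in Theorem~\ref{thm:strict} uses only that utilities are efficiently computable and come from a known set of polynomial size, so it is natural to ask whether the classification in Theorem~\ref{thm:main} holds for those games as well. Furthermore, our networks contain players with very many friends, and we do not know the complexity of the existence problems for networks of bounded degree or for planar networks. Finally, we have not tried to optimize the constant $1/36$ in Theorem~\ref{thm:pop}.

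\end{document}
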